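# The computational two-way quantum capacity of collective dephasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer et al. separated the computational two-way quantum capacity from the unbounded one with a channel that runs a pseudorandom generator. We show that collective dephasing already produces such a separation. Our channel couples $n$ qubits to $m$ Gaussian classical fields, with Gaussian couplings that are redrawn in each use and disclosed to the receiver. If Learning With Errors (LWE) is hard for quantum circuits, this channel can have capacity $n-o(n)$ while no efficient two-way protocol transmits one qubit, even for $m=1$. We locate the transition in terms of the single-qubit Ramsey contrast $e^{-\chi}$. For $m\le n^{1-\delta}$ and a constant background of independent dephasing, efficient codes attain the capacity up to $o(n)$ when $\chi\le(\delta/13)\ln n$. If LWE is exponentially hard, they transmit nothing once $\chi=\omega(\log n\,(\log\log n)^2)$, and for one field the threshold has order exactly $\log n\log\log n$. Without the background, we relate the one-field separation in both directions to the dihedral coset problem. For frozen couplings, we exhibit a regime where efficient codes of nearly maximal rate exist but, under LWE, cannot be found efficiently.

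---

The computational two-way quantum capacity, introduced by Meyer, Rizzo, Raza, Leone, Jerbi and Eisert [1], counts the qubits that can be sent per channel use with polynomially many uses and gates. Those authors found a dephasing channel for which it vanishes although the unbounded capacity is nearly maximal. They also showed that noise supported on polynomially many phase-flip patterns is efficiently correctable, whereas noise supported on $2^{n^\delta}$ patterns need not be. Utsumi, Rizzo, Takagi and Leone [2] have since established a worst-case transition between polynomial and superpolynomial rank for mixed-state distillation. The hard instances in both works are built from cryptographic circuits or Haar-random objects. This leaves open whether the phenomenon occurs for noise that one would write down on physical grounds.

Here we show that it occurs for qubits that dephase in common fluctuating fields, one of the oldest models of correlated noise [3]. Such correlations are usually an asset. They permit economical codes [4], and can protect quantum information even when each subsystem is completely dephased [5]. We find that, for random couplings and under lattice assumptions, efficient parties lose this benefit soon after the individual qubits lose their coherence.

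For example, take about $\sqrt n$ fields, couplings that are redrawn in each use and disclosed, and a weak constant background of independent dephasing. The fields then cost only $o(n)$ of unbounded capacity for $2^{o(\sqrt n)}$ single-qubit coherence times. Efficient protocols match this for $\Omega(\log n)$ coherence times. If LWE is exponentially hard, they cannot send one qubit after $\omega(\log n\log\log n)$ coherence times.

The link to cryptography is that the accumulated phases are samples of continuous LWE. This problem was introduced by Bruna, Regev, Song and Tang [6] and reduced from LWE by Gupte, Vafa and Vaikuntanathan [7]. A conceptual precursor is the collapsing hash function [8,9], for which measuring a short hash looks like measuring the whole input. The complexity of decoding a prescribed code [10] and of finding decoherence-free subspaces [11] has also been studied. Our lower bounds cover every code and every adaptive two-way protocol, and we complement them with protocols that match or nearly match them.

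**Computational capacity and lattice assumptions.** Rates are in qubits, $\log$ has base two, and $h$ is the binary entropy. As in Ref. [1], $\mathcal Q^\epsilon_\leftrightarrow(\Phi^{[N]};G)$ is the largest $\log d$ such that an adaptive LOCC protocol with $N$ uses of $\Phi$ and $G$ two-qubit gates simulates the $d$-dimensional identity with worst-case fidelity at least $1-\epsilon$. Circuits are nonuniform throughout.

We say that the computational capacity of $\Phi_n$ *vanishes* if, for every $\epsilon<1/2$ and all polynomials $N,G$, this quantity is zero for all large $n$. We say that it is *at least* $f(n)$ if, for every integer $k\ge1$, a protocol with $n^k$ uses and $n^k\operatorname{poly}(n)$ gates sends $n^kf(n)$ qubits with negligible error. In the notation of Ref. [1], these statements give $\underline{\mathcal Q}_\leftrightarrow\simeq0$ and $\underline{\mathcal Q}_\leftrightarrow\gtrsim f$.

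Let $\mathbb T=\mathbb R/\mathbb Z$. For integers $\ell,c\geq1$, put $\alpha=\ell^{-c}$ and let $q$ be the least prime above $\ell^{c+1}$. The problem $\mathrm{LWE}_{\ell,c}$ [12] concerns samples

$$(a,\ a\cdot r/q+e)\in\mathbb Z_q^\ell\times\mathbb T ,$$

where the secret $r\in\mathbb Z_q^\ell$ is uniform, and each sample has a fresh uniform $a$ and a fresh $e\sim\mathcal N(0,\alpha^2)$. It is *$T$-hard* if no quantum circuit with $T$ gates distinguishes such samples from uniform ones with advantage above $1/T$. We use two assumptions, each required for every fixed $c$ and all large $\ell$.

- LWE is *polynomially hard* if it is $T$-hard for every polynomial $T(\ell)$. This is the standard assumption.
- LWE is *$\kappa$-exponentially hard*, for $0<\kappa\le1$, if it is $2^{\Omega(\ell^\kappa)}$-hard. We call the case $\kappa=1$ *exponential hardness*.

**Collective dephasing.** Let $R(\theta)=\operatorname{diag}(1,e^{i\theta})$. Throughout, $m=m(n)\le n$ and $0<t=t(n)\le2^n$, while $\eta\in[0,1/2)$ and $\delta\in(0,1]$ are constants.

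**Definition 1** (Collective dephasing channel). *In each use, the channel $\Phi_n$ draws independent couplings $g_1,\dots,g_n\sim\mathcal N(0,I_m/m)$ and fields $\xi\sim\mathcal N(0,tI_m)$. It applies $R(\theta_i)$ to qubit $i$, where*

$$\theta_i=g_i\cdot\xi ,$$

*followed by an independent phase flip of probability $\eta$. Bob receives the qubits and the couplings.*

*The channel $\Psi_n$ places its $n$ qubits in an array of side $\lceil\sqrt n\rceil$. It applies $R(g_i\cdot\xi_j)$ at position $(i,j)$, with independent $g_i$ and $\xi_j$ distributed as above, followed by the same phase flips. Bob receives only the qubits.*

For given couplings and $\eta=0$, the channel $\Phi_n$ is the evolution for time $t$ under the Lindblad operators $\frac12\sum_i g_{ia}Z_i$, $a=1,\dots,m$. The channel $\Psi_n$ describes wires whose unknown couplings stay constant over a block of time slots. We store real numbers to $\operatorname{poly}(n)$ digits and suppress the exponentially small rounding errors. Both channels then have polynomial complexity.

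The fields reduce the average coherence of one qubit, its Ramsey contrast, by the factor

$$\mathbb E\,e^{i\theta_1}=e^{-\chi},\qquad \chi=\frac m2\ln\Big(1+\frac tm\Big)\le\frac t2 . \tag{1}$$

The unbounded capacity survives long after this contrast is gone. Full proofs of all statements are in the End Matter.

**Lemma 2** (Unbounded capacity). *The unassisted and two-way quantum capacities satisfy*

$$(1-h(\eta))n-O(m\log(n+t))\le\mathcal Q(\Phi_n)\le\mathcal Q_\leftrightarrow(\Phi_n)\le(1-h(\eta))n .$$

*The same holds for $\Psi_n$ with error term $O(\sqrt n\,m\log(n+t))$.*

Accordingly, we call the computational capacity *full* if it is at least $(1-h(\eta))n-o(n)$.

**Separation for collective noise.** Our main tool is a reduction that produces exactly Gaussian fields and couplings, works for every number of fields, and is controlled by $\chi$.

**Lemma 3** (Pseudorandom phases). *For every integer $p\ge1$ there is a constant $C$ such that the following holds for large $n$ and $\log n\le\ell\le n$. Suppose that $\mathrm{LWE}_{\ell,p+5}$ is $T$-hard and that*

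$$\chi\ge C\ell\log^2\ell .$$

*Let $e_i\sim\mathcal N(0,\ell^{-2p})$ be independent, and let $u_i\in\mathbb T$ be independent and uniform. Then circuits with $T-\operatorname{poly}(n)$ gates distinguish*

$$\big(g_i,\ g_i\cdot\xi/2\pi+e_i \bmod 1\big)_{i\le n}\quad\text{from}\quad(g_i,u_i)_{i\le n}$$

*with advantage at most $O(n/T)+2^{-\Omega(\ell)}$. If $m\le\ell$ or $m\ge\ell^3$, the condition $\chi\ge C\ell\log\ell$ suffices.*

*Proof outline.* We hide a short integer secret of high entropy inside $\xi$. Such secrets are secure by the method of Refs. [13,14], for which we give a short Gaussian calculation. For many fields, we randomly rotate a sparse vector, as in Ref. [7]. For few fields, we use selected digits of $\xi$ and trade dimension for precision, adapting Ref. [15]. ∎

**Theorem 4** (Capacity separation). *Assume that LWE is polynomially hard and that $\chi=\Omega(n^\delta)$. Then the computational capacities of $\Phi_n$ and $\Psi_n$ vanish. In particular, they vanish for $m=1$, $\eta=0$ and $t=2^{\lceil n^\delta\rceil}$, although*

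$$\mathcal Q(\Phi_n)=n-O(n^\delta),\qquad\mathcal Q(\Psi_n)=n-O(n^{1/2+\delta}).$$

*Proof outline.* An efficient protocol cannot notice a sufficiently small inverse-polynomial jitter in the phases. After adding this jitter, we use Lemma 3 to replace the phases by uniform ones. The resulting channel is entanglement breaking. ∎

The channel $\Psi_n$ shows that the separation needs no classical output. It is enough to rotate each qubit by a product of two Gaussian numbers.

**Transition at logarithmic decoherence.** We next determine where efficient communication stops.

**Theorem 5** (Transition for $\Phi_n$).

1. *If $m\le n^{1-\delta}$ and $\chi\le(\delta/13)\ln n$, the computational capacity is full.*
2. *If $\chi=O(\log n)$, it does not vanish.*
3. *Let $\eta>0$ and assume that LWE is $\kappa$-exponentially hard. The computational capacity vanishes if*
$$\chi=\omega\big((\log n)^{1/\kappa}(\log\log n)^2\big).$$
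*If $\kappa=1$, and $m\le\log n$ or $m\ge\log^4n$, then $\chi=\omega(\log n\log\log n)$ suffices.*

*Proof outline.* Alice sends $|+\rangle$ on $o(n)$ pilot qubits. Bob estimates $\xi$ from them and reverses the rotations on the other qubits. A linear code across channel uses removes the remaining errors. The last part follows from Lemma 3 with a polylogarithmic $\ell$. ∎

Parts 1 and 2 are unconditional. The example in the introduction is the case $m=\lfloor\sqrt n\rfloor$, where $\chi\approx t/2$ for $t\ll m$.

**A single field.** The factor $\log\log n$ in Theorem 5 cannot be removed in general. For one field, a better protocol closes the gap.

**Theorem 6** (Sharp threshold). *Let $m=1$ and $\eta>0$. The computational capacity of $\Phi_n$ is full if $\chi\le\frac14\ln n\ln\ln n$. If LWE is exponentially hard, it vanishes for $\chi=\omega(\log n\log\log n)$. For $m=1$ and $\eta=0$, it is full up to $\chi=(\ln n)^2/200$.*

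*Proof outline.* Bob repeatedly combines pilots with nearby couplings, using the sieve of Blum, Kalai and Wasserman [16] in the quantum form due to Kuperberg [17]. Each round shrinks the couplings by a factor $n^{1/4}$ and squares the coherence. A constant background permits about $\log\log n$ rounds. ∎

Our assumptions are more specific than the one-way functions of Ref. [1]. For this channel, some such assumption is necessary. In the *dihedral coset problem* (DCP) [18], one must find $s\in\mathbb Z_{2^b}$ from samples $(k,R(2\pi ks/2^b)|+\rangle)$ with uniform $k\in\mathbb Z_{2^b}$. Call DCP *hard* if circuits of size $\operatorname{poly}(b)$ find a uniform $s$ only with negligible probability. Call it *easy* if such circuits find every $s$ with probability at least $2/3$, for all $b$.

**Theorem 7** (Relation to the dihedral coset problem). *Let $m=1$, $\eta=0$ and $t=2^{\lceil n^\delta\rceil}$. If DCP is hard, the computational capacity of $\Phi_n$ vanishes for every $\delta$. If DCP is easy, it is $n-o(n)$ for all sufficiently small $\delta$.*

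*Proof outline.* Pilots and DCP samples can be converted into each other, and $n$ pilots simulate one channel use. ∎

**Frozen couplings.** Finally, let $\Phi_n^g$ be the channel whose couplings $g=(g_1,\dots,g_n)$ are fixed once and for all. The definition in Ref. [1] then lets a protocol depend on $g$ in any way. One may instead demand that it be computed efficiently from $g$, as in the description-aware model of Ref. [2]. The two requirements give opposite answers.

**Theorem 8** (Codes that exist but cannot be found). *Let $\eta=0$ and $m\log(n+t)\le n^{1/5}$.*

1. *For every choice of couplings with $|g_i|\le n$, the computational capacity of $\Phi_n^g$ is $n-o(n)$.*
2. *Assume that LWE is polynomially hard and $\chi=\Omega(n^\delta)$, and fix $\epsilon<1/2$. Given $g$ drawn as in Definition 1, a polynomial-size circuit has only negligible probability of outputting a protocol that sends one qubit through $\Phi_n^g$ with fidelity at least $1-\epsilon$.*

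*Proof outline.* By the pigeonhole principle, the couplings satisfy many approximate relations with coefficients in $\{0,\pm1\}$. Entangled pilots built from these relations reveal all the phases. The second part follows from Lemma 3, because its distinguisher is given $g$. ∎

**Outlook.** Under lattice assumptions, a nearly maximal gap between computational and unbounded capacity arises from single-qubit rotations driven by one Gaussian field. Three questions remain. For general $m$, our bounds on the threshold under exponential hardness differ by up to $(\log\log n)^2$. For $\eta=0$, we have not located the threshold. For frozen couplings and $\eta>0$, the entangled pilots of Theorem 8 dephase, and we do not know the computational capacity.

## End Matter

Write $\lambda=1-2\eta$. All estimates are for large $n$.

***Proof of Lemma 2.*** Bob can sample the rotations and apply them himself. Both channels can therefore be simulated with $n$ phase-flip channels, each of two-way capacity $1-h(\eta)$ [19]. This gives the upper bound.

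For the lower bound, send halves of $n$ Bell pairs. Let $W$ list the undisclosed Gaussian coordinates, rounded to multiples of $1/(n^2(1+t))$. There are $m$ of them for $\Phi_n$ and $O(m\sqrt n)$ for $\Psi_n$. Each contributes $O(\log(n+t))$ to the entropy $H(W)$.

From $W$ and the disclosed couplings one obtains every phase with mean-square error $O(n^{-2})$. Conditioned on these data, undo the estimated rotations. Each pair lies in $\operatorname{span}\{|00\rangle,|11\rangle\}$ and has average Bell fidelity $1-\eta-O(n^{-2})$. By concavity, its average entropy is at most $h(\eta)+O(1/n)$.

Subadditivity now bounds the entropy of all pairs, conditioned only on the disclosed couplings, by $H(W)+nh(\eta)+O(1)$. Bob's qubits are maximally mixed. The coherent information, which is an achievable rate [20], is thus at least $(1-h(\eta))n-H(W)-O(1)$. ∎

***Proof of Lemma 3.*** Put $\beta=\ell^{-p}$, let $q$ and $\alpha=\ell^{-p-5}$ be the LWE parameters, and set

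$$H=\lceil\ell\log q\rceil+2\ell=\Theta(\ell\log\ell).$$

*Step 1: short secrets.* Let $s\in\{0,\dots,\ell-1\}^d$, with $d\le n^2$, be jointly distributed with side information $V$. Suppose that $K=|s|^2$ is determined by $V$, that $K\le\ell^4$, and that $s$ can be guessed from $V$ with probability at most $2^{-H}$. We claim that, given $V$, any $n'=O(n)$ samples

$$(a,\ a\cdot s+e),\qquad a\text{ uniform in }\mathbb T^d,\quad e\sim\mathcal N(0,(K+1)^2\alpha^2), \tag{2}$$

are indistinguishable from uniform up to advantage $(2n'+1)/T+2^{-\ell}$. Whenever a reduction below needs $s$ or $V$, we fix them as advice by averaging.

A sample (2) has the same law as $(u+zs,\ u\cdot s-z)$, with $u$ uniform and $z\sim\mathcal N(0,\alpha^2)$. Indeed, $a=u+zs$ is uniform and independent of $z$, and $u\cdot s-z=a\cdot s-(K+1)z$.

Draw one uniform $A\in\mathbb Z_q^{\ell\times d}$. In each sample, replace $u$ by $A^{\mathsf T}r/q+\nu$, with a fresh uniform $r\in\mathbb Z_q^\ell$ and

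$$\nu\sim\mathcal N\big(0,\ \alpha^2((K+1)I-ss^{\mathsf T})\big).$$

This covariance dominates $\alpha^2I$, so the replacement consists of $d$ LWE samples with added noise. A hybrid argument over the samples costs $n'/T$. Each sample is now

$$\big(A^{\mathsf T}r/q+(\nu+zs),\ \ r\cdot As/q+(\nu\cdot s-z)\big).$$

The first noise term has covariance $(K+1)\alpha^2I$, the second has variance $(K+1)\alpha^2$, and their cross-covariance is $\alpha^2s-\alpha^2s=0$. Given $V$, the samples therefore depend on $s$ only through $As\bmod q$.

Since $q>\ell$ is prime, $s\mapsto As$ is a universal hash. By the leftover hash lemma with side information [21], replacing $As$ by an independent uniform vector changes the law of $(V,A,As)$ by at most $\frac12\sqrt{q^\ell2^{-H}}\le2^{-\ell}$.

The second components are then LWE samples with this vector as the secret, and we replace them by uniform values at cost $1/T$. Each $r$ now occurs only in a first component. We replace those by uniform values at cost $n'/T$, proving the claim.

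*Step 2: Gaussian lifts.* Let $u$ be uniform in $\mathbb R/w\mathbb Z$, and let $\varphi$ be the density of $\mathcal N(0,\sigma^2)$ with $\sigma\ge w\sqrt{\ln 2d}$. Poisson summation gives

$$w\sum_{x\in u+w\mathbb Z}\varphi(x)\le1+2\sum_{j\ge1}e^{-2\pi^2\sigma^2j^2/w^2}\le1+1/d .$$

To *lift* $u$, output each $x\in u+w\mathbb Z$ with probability $w\varphi(x)/(1+1/d)$, and abort otherwise. This is efficient one-dimensional Gaussian sampling. It succeeds with probability $d/(d+1)$, and on success $x\sim\mathcal N(0,\sigma^2)$ exactly.

We will use at most $2d$ lifts per sample and discard a sample if any of them aborts. A sample survives with probability at least $e^{-2}$. Thus $n'=20n$ samples leave at least $n$, except with probability $2^{-\Omega(n)}$.

*Step 3: producing the couplings.* In Steps 4 and 5 we choose $d\geq m$ and $(s,V)$ as in Step 1, and write

$$\xi=\xi_0+\Delta\,OS,\qquad\Delta\ge2\pi\sqrt{m\ln2d}. \tag{3}$$

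Here $S\in\mathbb Z^m$ is a function of $s$, while $V$ determines $\xi_0$, $\Delta$ and the orthogonal matrix $O$. We also convert samples (2) into samples $(a,y)$ with $a$ uniform in $\mathbb T^m$ and $y=a\cdot S+e$. The noise $e$ will be an independent centered Gaussian whose variance is at most $\beta^2$ and is determined by $V$.

Given this, add noise to make the variance exactly $\beta^2$. Lift $a$ coordinatewise to $x$ with $\sigma=\Delta/(2\pi\sqrt m)$, and put $g=2\pi Ox/\Delta$. Then $g\sim\mathcal N(0,I_m/m)$ independently of $(s,V)$, and

$$y+g\cdot\xi_0/2\pi=g\cdot\xi/2\pi+e\pmod1 .$$

If the original second components are uniform, so are the new ones. The lemma therefore follows from Step 1.

*Step 4: the case $m\ge2H$.* Take $d=m$ and let $S=s$ be a uniform binary vector of weight $K$. Set $K=H$ if $m<\ell^3$, and $K=\lceil2H/\log m\rceil$ otherwise. In the latter case $K\le\sqrt m$. In both cases $\binom mK\ge(m/K)^K\ge2^H$.

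Independently draw a Haar-random $O$ and a radius $\rho$ distributed as the norm of $\mathcal N(0,tI_m)$. Put $V=(\rho,O)$, $\xi_0=0$ and $\Delta=\rho/\sqrt K$. Then $\xi=\Delta Os$ has the required Gaussian law, and $(K+1)^2\alpha^2\le\beta^2$.

Except with probability $e^{-\Omega(m)}\le2^{-\Omega(\ell)}$, we have $\rho^2\ge tm/2$. The inequality in (3) then holds if $t\ge8\pi^2K\ln2m$. The right side is $O(\ell\log^2\ell)$ for $m<\ell^3$. It is $O(H+\log m)=O(\ell\log\ell)$ for $m\ge\ell^3$. Since $t\ge2\chi$, a large enough $C$ suffices.

*Step 5: the case $m<2H$.* Put

$$O=I,\quad\Delta=\ell,\quad B=\ell^{p+3},\quad D=\Big\lceil\frac H{m\log\ell}\Big\rceil+6,\quad d=mD,\quad\Lambda=\Delta B^D .$$

Then $d\le15H\le\ell^2$, and the inequality in (3) holds. Moreover, $\ln\Lambda=O(H/m+\log\ell)$ and $\ln(1+t)\ge2\chi/m$. Hence $\Lambda\le\sqrt t$ once $\chi$ exceeds a suitable constant times $H+m\log\ell$. This quantity is $O(\ell\log^2\ell)$, and it is $O(\ell\log\ell)$ if $m\le\ell$.

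Draw $\xi\sim\mathcal N(0,tI_m)$. Expand $\lfloor\xi_j/\Delta\rfloor\bmod B^D$ in base $B$, and let $s_{jk}$ be its $k$th digit reduced modulo $\ell$. Define

$$S_j=\sum_{k=0}^{D-1}s_{jk}B^k,\qquad\xi_0=\xi-\Delta S,\qquad V=(\xi_0,K),$$

where $K=|s|^2\le d\ell^2\le\ell^4$.

We first bound the guessing probability. Partition $\mathbb R$ into intervals $J=[i\Lambda,(i+1)\Lambda)$. All values of $\xi_j$ compatible with a given $\xi_{0,j}$ lie in one interval. The possible values of $\xi_{0,j}$ within each interval have measure $\Lambda\ell^{-D}$. With $\varphi_t$ the density of $\mathcal N(0,t)$, the probability of guessing $S_j$ from $\xi_{0,j}$ is therefore at most

$$\ell^{-D}\sum_J\Lambda\sup_J\varphi_t\le\ell^{-D}\big(1+2\Lambda\varphi_t(0)\big)\le2\ell^{-D}.$$

The coordinates are independent, and $K$ takes at most $\ell^4+1$ values. So $s$ can be guessed from $V$ with probability at most $(\ell^4+1)(2\ell^{-D})^m\le2^{-H}$.

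It remains to convert the samples. Given $a\in\mathbb T^{m\times D}$, draw independent uniform $v_{jD}\in\mathbb T$. For $k=D-1,\dots,0$, lift the class of $a_{jk}-v_{j,k+1}/B$ modulo $1/B$ to a number $\zeta_{jk}$, using $\sigma=\sqrt{\ln2d}/B$. Then set $v_{jk}=a_{jk}-\zeta_{jk}\bmod1$.

By construction, $Bv_{jk}=v_{j,k+1}$ in $\mathbb T$. The lift sees $a_{jk}$ only modulo $1/B$. Given $\zeta_{jk}$ and the earlier variables, $v_{jk}$ is thus uniform among the $B$ solutions of this equation. By induction, $v=(v_{j0})_j$ is uniform in $\mathbb T^m$ and independent of $\zeta\sim\mathcal N(0,\sigma^2I_d)$. Since $v_{jk}=B^kv_{j0}$,

$$a\cdot s=v\cdot S+\zeta\cdot s\pmod1 .$$

We output $v$ in place of $a$. The total noise variance is $K\sigma^2+(K+1)^2\alpha^2\le\beta^2$, as Step 3 requires. ∎

***Proof of Theorem 4.*** Consider a polynomial-size protocol with $N$ uses that sends a qubit with fidelity at least $1-\epsilon$. Run it on half of a Bell pair and test for that Bell state at the end. The test passes with probability at least $1-\epsilon$. If all phases are independent and uniform, every use is entanglement breaking. Alice and Bob then remain separable, and the test passes with probability at most $1/2$.

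Add $2\pi e_i$ to each phase, with $e_i$ as in Lemma 3. This is equivalent to an independent phase flip of probability

$$\eta'=\tfrac12\big(1-e^{-2\pi^2\ell^{-2p}}\big)\le\pi^2\ell^{-2p},$$

so it changes the passing probability by at most $nN\eta'$.

Now replace the phases by uniform ones, one field vector $\xi$ at a time. There are at most $nN$ such vectors. Lemma 3 applies to each replacement even when couplings are shared, because a distinguisher that knows the couplings can sample all other phases itself. If $T$ exceeds a suitable polynomial in $n$, we obtain

$$\tfrac12-\epsilon\le nN\big(O(n/T)+2^{-\Omega(\ell)}\big)+\pi^2nN\ell^{-2p}. \tag{4}$$

Take $\ell=\lceil n^{\delta/2}\rceil$, so that the condition on $\chi$ holds for every fixed $p$. For a large enough constant $p$ and polynomial $T$, the right side tends to zero. This contradicts $\epsilon<1/2$. The unbounded capacities follow from Lemma 2. ∎

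The protocols share the next two lemmas.

**Lemma 9** (From phase estimates to codes). *Suppose that in each use of $\Phi_n$ or $\Phi_n^g$, Alice sends an efficiently preparable state on a fixed set of $o(n)$ pilots. Suppose that Bob efficiently obtains estimates $\hat\theta_i$ for all other qubits, with $\max_i\mathbb E\sin^2((\theta_i-\hat\theta_i)/2)=o(1)$. Then the computational capacity is full.*

*Proof.* Alice applies $X$ to each data qubit with probability $1/2$ and announces her choices. Bob applies $R(-\hat\theta_i)$ and undoes the $X$. This turns a residual rotation by $\vartheta$ into a phase flip of probability $\sin^2(\vartheta/2)$. Each position therefore suffers phase flips of probability $\eta+o(1)$, independently across uses.

Fix $\eta_1\in(\eta,1/2)$ and let Bob add flips to reach this probability. At any fixed rate below $1-h(\eta_1)$, binary polar codes are linear and efficiently decodable, with block error at most $2^{-L^{1/3}}$ for all large lengths $L$ that are powers of two [22]. Used in the Hadamard basis with syndrome measurement, they correct phase flips with the same error.

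Apply these codes to each position separately, in blocks of $L=\Theta(\sqrt n)$ uses. By a union bound, the total error over polynomially many uses is negligible. Finally, let $\eta_1\to\eta$ and the rate gap tend to zero sufficiently slowly with $n$. ∎

To read a pilot qubit, Bob measures $X$ or $Y$ at random and records $y=\pm2$ or $y=\pm2i$, respectively. For an equatorial Bloch vector written as the complex number $\mu e^{i\theta}$, this gives $\mathbb Ey=\mu e^{i\theta}$.

**Lemma 10** (From a list to phase estimates). *Let $m\le n^{1-\delta}$. Suppose that, using $o(n)$ pilots, Bob efficiently obtains a list of $\operatorname{poly}(n)$ points that contains, with probability $1-o(1)$, a point $z$ with $|z-\xi|^2\le(\delta/4)m\ln n$. Then the computational capacity of $\Phi_n$ is full.*

*Proof.* Use two further batches of $P=\lceil n^{1-\delta/8}\rceil$ pilots $|+\rangle$. Condition on $\xi$ and on a successful list, and put $f(z)=\lambda e^{-|\xi-z|^2/2m}$. Gaussian integration gives

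$$\mathbb E\operatorname{Re}\big(ye^{-ig\cdot z}\big)=f(z),\qquad\mathbb E\big[m\,g\operatorname{Im}(ye^{-ig\cdot z})\big]=(\xi-z)f(z).$$

Let $F(z)$ be the empirical mean of the first quantity over the first batch. By Hoeffding's inequality, $|F-f|\le n^{-3/8}$ on the whole list with probability $1-o(1)$. Choose $z$ in the list maximizing $F$. Then

$$f(z)\ge\tfrac12\lambda n^{-\delta/8},\qquad F(z)/f(z)=1+O(n^{-1/4}),\qquad|\xi-z|^2=O(m\log n).$$

Let $U$ be the empirical mean of the second quantity over the second batch. Its mean-square error is at most $4m^2/P$. On the event above, $\hat\xi=z+U/F(z)$ satisfies

$$\mathbb E|\hat\xi-\xi|^2/m=O(mn^{\delta/4}/P)+O(n^{-1/2}\log n)=o(1).$$

The lists used below depend only on pilots, so the coupling $g_i$ of a data qubit is independent of $(\xi,\hat\xi)$. The error of $\hat\theta_i=g_i\cdot\hat\xi$ then has conditional variance $|\hat\xi-\xi|^2/m$, and Lemma 9 applies. For a list that also depends on data couplings, the same bound holds on average over $i$, because $\sum_i g_ig_i^{\mathsf T}$ has norm $O(n/m)$ with probability $1-o(1)$. Discarding $o(n)$ positions restores the hypothesis of Lemma 9. ∎

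***Proof of Theorem 5.*** *Part 1.* Equation (1) gives $\min\{t,m\}\le3\chi\le(3\delta/13)\ln n$.

If $t\le m$, then $|\xi|^2/m$ has mean $t$ and variance $2t^2/m=O(\log n)$. Since $3/13<1/4$, Chebyshev's inequality shows that the list $\{0\}$ satisfies Lemma 10.

If $t>m$, then $|\xi|^2/t$ has mean $m\le(\delta/4)\ln n$ and variance $2m$. Put $a=\sqrt{\delta\ln n}$. Then $|\xi|\le a\sqrt t$ with probability $1-o(1)$. List the points of $a\mathbb Z^m$ of norm at most $a(\sqrt t+\sqrt m/2)$. On this event the list contains a point within $a\sqrt m/2$ of $\xi$, as required. The grid cubes centered at the listed points lie in a ball of radius $2a\sqrt t$. Comparing volumes bounds their number by $(8\pi e\,t/m)^{m/2}=e^{O(\chi)}=\operatorname{poly}(n)$.

*Part 2.* Ignore the couplings and all qubits but one. What remains is a phase-flip channel with flip probability $(1-\lambda e^{-\chi})/2$. A repetition code of length $O(ne^{2\chi})$ in the Hadamard basis sends one qubit with negligible error.

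*Part 3.* Repeat the proof of Theorem 4 with $p=1$. Since $\eta'<\eta$ for large $\ell$, the jitter can be taken as part of the background, and the last term of (4) is absent. Choose $\ell=\lceil\tau(n)(\log n)^{1/\kappa}\rceil$, where $\tau\to\infty$ slowly enough that the relevant condition of Lemma 3 holds. For the final assertion, also keep $\ell^3\le\log^4n$. Then $T=n^{\omega(1)}$ and $2^{-\Omega(\ell)}$ is negligible, so (4) gives a contradiction. ∎

***Proof of Theorem 6.*** The vanishing statement is part of Theorem 5. For the protocol, put $B=\lceil n^{1/4}\rceil$. Let $L$ be the largest integer with $L\le(\log n)/50$ and $\lambda^{2^L}\ge n^{-1/8}$. Then $L\ge\ln\ln n$ if $\eta>0$, and $L\ge(\ln n)/50$ if $\eta=0$. In both cases the hypothesis gives $\sqrt t\le e^\chi\le B^L$. Hence $|\xi|\le B^{L+1}$ with probability $1-o(1)$. Condition on such a $\xi$.

A *level-$j$ qubit* has a known coupling $g$, uniform in $I_j=[-B^{-j}/2,B^{-j}/2]$, and Bloch vector $\lambda^{2^j}e^{ig\xi}$. Rejection sampling turns $\lceil n^{7/8}\rceil$ pilots into $\Omega(n^{7/8})$ independent level-$0$ qubits, except with negligible probability.

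Given $M\ge2n^{3/4}$ independent level-$j$ qubits, set half of them aside. Split $I_j$ into $B$ bins of width $w=B^{-j-1}$. Pair the other qubits within each bin in index order, leaving at most $B$ unpaired. On a pair with couplings $g,g'$, apply a CNOT and measure the target. The outcome $1$ has probability $1/2$ and leaves the control with Bloch vector $\lambda^{2^{j+1}}e^{i(g-g')\xi}$.

Given the bins, the differences $x=g-g'$ are independent with density $(1-|x|/w)/w$ on $[-w,w]$. After outcome $1$, keep the qubit with probability $1/(2(1-|x|/w))$ if $|x|\le w/2$, and discard it otherwise. Each pair thus independently yields a level-$(j+1)$ qubit with probability $1/4$. At least $M/32$ are produced, except with negligible probability. Since $32^{L}\le n^{1/10}$, at least $n^{3/4}$ qubits can be set aside at every level $j\le L$.

Bob now proceeds from $j=L$ down to $j=0$. Suppose that he knows $\xi$ to within $B^{j+1}$. For the qubits set aside at level $j$,

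$$\mathbb E\operatorname{Re}(ye^{-igz})=\lambda^{2^j}\operatorname{sinc}\frac{\xi-z}{2B^j},\qquad\operatorname{sinc}x=\frac{\sin x}x .$$

He maximizes the empirical mean over a grid of spacing $B^j/2$ covering the known range. By Hoeffding's inequality, all $O(B)$ empirical means have error at most $n^{-1/4}=o(\lambda^{2^j})$, except with negligible probability.

The nearest grid point has a sinc value of at least $\operatorname{sinc}(1/8)$. Every point farther than $B^j$ from $\xi$ has a value of at most $\operatorname{sinc}(1/2)<\operatorname{sinc}(1/8)$. The maximizer is therefore within $B^j$ of $\xi$. Bob ends with $|z-\xi|\le1$, and Lemma 10 applies with $\delta=1$. ∎

***Proof of Theorem 7.*** Suppose first that the computational capacity does not vanish. The Bell test and a hybrid argument over the uses give, for infinitely many $n$, a polynomial-size circuit that distinguishes one use of $\Phi_n$ from its uniform-phase version with advantage $\gamma\ge1/\operatorname{poly}(n)$.

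One use can be simulated from the $n$ pilots $(g_i,R(g_i\xi)|+\rangle)$. A CNOT from input qubit $i$ to its pilot, followed by measurement of the pilot, applies $R(\pm g_i\xi)$ with a known uniform sign. We report $\pm g_i$ as the coupling, which has the correct law by symmetry. Maximally mixed pilots give complete dephasing. So we can distinguish true pilots from maximally mixed ones with advantage $\gamma$.

Put $b_0=\lfloor n^\delta/4\rfloor$ and $b=b_0+\lceil\log(100n/\gamma)\rceil$. For $0\le s<2^{b_0}$ and $\xi_0\sim\mathcal N(0,t)$, the law of $\xi=\xi_0+2\pi s$ is negligibly close to $\mathcal N(0,t)$. Given a DCP sample with label $k$, draw $v$ uniformly from $[0,1)$. Lift $(k+v)/2^b$ to $g\sim\mathcal N(0,1)$, using Step 2 above with $d=w=\sigma=1$, and apply $R(g\xi_0)$. The resulting phase differs from $g\xi$ by at most $2\pi2^{b_0-b}$ modulo $2\pi$. For $n$ pilots, the total error in trace distance is at most $\pi\gamma/100$.

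Fix $\xi_0$ by averaging. We obtain a circuit with the following property. For at least a fraction $\gamma/4$ of all $s<2^{b_0}$, its acceptance probability on DCP samples differs by at least $\gamma/4$ from that on maximally mixed samples.

Each such $s$ can be recovered bit by bit, by a variant of the usual search-to-decision argument [12]. To test a guess $s'$ for $s\bmod2^j$, draw a fresh uniform $u\in\mathbb Z_{2^j}$ for each sample. Replace $k$ by $k'=k+u2^{b-j}$ and apply $R(2\pi us'/2^j)$. The label $k'$ is uniform and independent of $u$, and the phase is

$$2\pi k's/2^b+2\pi u(s'-s)/2^j .$$

A correct guess gives a valid sample, and a wrong guess gives a maximally mixed one. Polynomially many runs tell these cases apart. We thus solve DCP on a fraction $2^{b_0-b}\gamma/4\ge1/\operatorname{poly}(b)$ of all secrets, for infinitely many $b$. Hence DCP is not hard.

Conversely, suppose that DCP is easy with $M=b^a$ samples, for an integer $a\ge1$. Let $\delta<1/(2a)$ and $b=\lceil n^\delta\rceil+\lceil3\log n\rceil$. Write $\xi=2\pi(s+x)$ with $s\in\mathbb Z$ and $x\in[0,1)$. With probability $1-o(1)$, we have $|s|\le2^b/n^2$.

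By rejection sampling, Bob obtains pilots with $g$ uniform in $[0,1)$, and he labels them $k=\lfloor2^bg\rfloor$. For each multiple $x'$ of $1/(100M)$ in $[0,1)$, he applies $R(-2\pi gx')$ to $M$ fresh pilots and runs the solver. For the $x'$ nearest to $x$, these pilots are within trace distance $\pi M(n^{-2}+1/(100M))\le1/6$ of DCP samples. The solver then returns $s\bmod2^b$, which determines $s$, with probability at least $1/2$.

Repeating $\lceil\log n\rceil$ times uses $O(M^2\log n)=o(n)$ pilots. With probability $1-o(1)$, it gives a list containing $2\pi s$, which is within $2\pi$ of $\xi$. Lemma 10 applies. ∎

***Proof of Theorem 8.*** *Part 1.* We use an approximate version of the dissociated sets of additive combinatorics. Put $\rho=n^{-2}(1+t)^{-1/2}$. Call a set $I$ of qubits *free* if $|\sum_{i\in I}\varepsilon_ig_i|>\rho$ for every nonzero $\varepsilon\in\{0,\pm1\}^I$. The $2^{|I|}$ subset sums of a free set are $\rho$-separated and lie in a ball of radius $n^2$. Comparing volumes gives

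$$|I|\le K:=\lceil m\log(1+2n^2/\rho)\rceil=O(n^{1/5}).$$

If $I$ is a maximal free subset of a set $J$, then each $g_j$ with $j\in J$ is within $\rho$ of some $\sum_{i\in I}\varepsilon_ig_i$. Consequently, $\theta_j$ equals $\sum_{i\in I}\varepsilon_i\theta_i$ up to root-mean-square error $\rho\sqrt t\le n^{-2}$.

Let $M=K^2\lceil\log n\rceil$. Successively remove $KM$ maximal free subsets from the set of all qubits, and use them as pilots. They contain at most $K^2M=o(n)$ qubits. Let $I_0$ be a maximal free subset of the remaining data qubits, and assign $M$ of the pilot sets to each $j\in I_0$.

On each set assigned to $j$, take coefficients $\varepsilon$ that approximate $g_j$. They are not all zero, because $|g_j|>\rho$. Alice sends $(|x\rangle+|x'\rangle)/\sqrt2$ on this set, where $x,x'$ are bit strings with $x'-x=\varepsilon$. Using CNOT and $X$ gates, Bob reduces the output to one qubit with phase $\sum_i\varepsilon_i\theta_i$.

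The mean of his $M$ readings estimates $e^{i\theta_j}$ with root-mean-square error at most $2/\sqrt M+n^{-2}$. Its argument therefore estimates $\theta_j$ modulo $2\pi$ with root-mean-square error $O(M^{-1/2})$. Up to error $n^{-2}$, every data phase is a signed sum of at most $K$ of these phases. Bob thus learns it with root-mean-square error $O(K/\sqrt M)=o(1)$. Lemma 9 applies, with the relations built into the circuits.

*Part 2.* Given $g$, run the proposed circuit. Execute the protocol it outputs $n$ times with the same couplings, each time performing the Bell test. Accept if more than a fraction $3/4-\epsilon/2$ of the tests pass.

Choose $\ell$ and $p$ as in the proof of Theorem 4, so that the jitter changes the passing probability of each execution by $o(1)$. If the protocol has fidelity at least $1-\epsilon$, we accept with probability $1-2^{-\Omega(n)}$ under the jittered phases. Under uniform phases we accept with probability at most $2^{-\Omega(n)}$, whatever the protocol. By the hybrid argument with shared couplings from the proof of Theorem 4, the two overall acceptance probabilities differ negligibly. The probability of outputting a protocol with fidelity at least $1-\epsilon$ is therefore negligible. ∎
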